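# Rebalanced Splitting for Many Operators and the Square Root of the Cycle Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

ADMM can be read as a rebalanced splitting of the gradient flow, with the dual variable as balance coefficient. We ask how the balance coefficients should be updated when there are $m$ terms instead of two. We consider the inclusion $0\in\mu x+\frac1m\sum_iA_ix$, with $\mu>0$ and arbitrary maximal monotone operators $A_i$, and derive a rebalancing rule from the square root of the Laplacian of the $m$-cycle. After one random shuffle and $K\ge2$ sweeps of resolvent evaluations, its root mean square distance to the solution is at most
$$\frac{\ell_m\,\sigma}{\mu\sqrt m\,(K-O(\log K))},\qquad \ell_m=\frac1{2m}\sum_{j=1}^{m-1}\csc\frac{\pi j}{m}=\frac{\log m}{\pi}+O(1),$$
where $\sigma^2$ is the variance of the multipliers at the solution. No smoothness or Lipschitz condition is needed. If the multipliers are uncorrelated, the bound holds without shuffling. On that class, and in high dimension, $\ell_m$ is the exact minimax constant of deterministic cyclic methods as $K\to\infty$. If also $m\to\infty$ with $K/\log m\to\infty$, no deterministic method that calls each resolvent $K$ times, in any adaptive order, has a better leading term. Finally, among graph Douglas-Rachford schemes defined by a single matrix, the same square root uniquely optimizes the standard energy bound under a random order.

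## 1 Introduction

França, Robinson and Vidal [1] showed that the classical proximal algorithms are splitting integrators of the gradient flow. In particular, ADMM is a rebalanced splitting in the sense of Speth, Green, MacNamara and Strang [2]. Each term is advanced by an implicit step with a constant force added, and this force, the balance coefficient, is then corrected using the observed displacement. Two correction rules for two terms are proposed in [1].

With $m$ terms there are $m$ coefficients, and a displacement observed at one term may be used to correct all of them. *Which correction is best, and how much does it gain?* The following lines of work are closest to this question.

- Frugal resolvent splittings for $m$ operators were introduced in [3, 4] and parametrized by graphs and matrices in [5–8]. The influence of algebraic connectivity is examined in [5], and designs are computed by semidefinite programming in [7].
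- Under strong monotonicity, accelerated splitting [9, 10] in a product space gives an error of order $\sigma/(\mu K)$ after $K$ sweeps, plus a term involving the initial distance.
- Woodworth and Srebro [11] proved, for function values, that randomization can save a factor $\sqrt m$ over all deterministic methods. The methods that realize this saving, such as [12], sample with replacement.
- With a single shuffle, stochastic gradient descent reaches the scale $\sigma/(\mu\sqrt mK)$ on smooth problems, up to logarithms and powers of the condition number [13, 14]. The shuffled variance-reduced methods of [15, 16] also require smooth terms.

We are not aware of a published method that reaches this scale with one shuffle on general nonsmooth problems, or of a published sharp constant for the class studied below.

### 1.1 Summary of main results

For $m\ge2$ and $\mu>0$ we consider
$$\text{find }x\in\mathbb R^n\text{ such that }\quad 0\in\mu x+\frac1m\sum_{i=1}^mA_ix. \tag{1.1}$$
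When $A_i=\partial f_i$, a solution minimizes $\frac\mu2\|x\|^2+\frac1m\sum_if_i(x)$.

**Assumption 1.1.** *The operators $A_i$ are maximal monotone. There exist $x^\star$ and multipliers $b_i^\star\in A_ix^\star$ whose mean is $\bar b=-\mu x^\star$.*

The point $x^\star$ is unique, although the multipliers need not be.

**Definition 1.2.** The problem has *variance at most $\sigma^2$* if the multipliers can be chosen so that $\frac1{m-1}\sum_i\|b_i^\star-\bar b\|^2\le\sigma^2$. It is *$\sigma$-uncorrelated* if they can be chosen so that
$$\Big\|\sum_iv_i(b^\star_i-\bar b)\Big\|\le\sigma\|v\|\qquad\text{for all }v\in\mathbb R^m. \tag{1.2}$$

For example, orthogonal multipliers of norm at most $\sigma$ satisfy (1.2). Our main results are collected in Table 1.

| method | problems | error after $K$ sweeps, in units of $\sigma/(\mu\sqrt m)$ |
|---|---|---|
| Algorithm 1, one shuffle | variance at most $\sigma^2$ | $\le\ell_m/\varrho_K$ in root mean square |
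| Algorithm 1, fixed order | $\sigma$-uncorrelated | $\le\ell_m/\varrho_K$ |
| any deterministic cyclic method | $\sigma$-uncorrelated | $\ge\ell_m/(\sqrt K+\frac12)^2$ |
| any deterministic method with $K$ calls per term | $\sigma$-uncorrelated | $\ge(1-o(1))\,\ell_m/K$ |

*Table 1: Here $K\ge2$, $\varrho_K\ge K/3$ and $\varrho_K=K-O(\log K)$. The lower bounds are worst-case bounds in dimension $n\ge2mK+2$. In the last row, $m\to\infty$ and $K/\log m\to\infty$.*

Thus one shuffle improves the product-space guarantee by a factor of order $\sqrt m/\log m$. On uncorrelated problems, the logarithm is unavoidable for deterministic methods.

The logarithm is that of the Rademacher-Menshov theorem on partial sums of orthogonal series [17]. Similar cosecant sums occur in Mathias's work on triangular truncation [18].

### 1.2 Basic building blocks

We write $J_{\lambda A}=(I+\lambda A)^{-1}$. Matrices in $\mathbb R^{m\times m}$ act blockwise on tuples $b=(b_1,\dots,b_m)$ of vectors. We set
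$$v\cdot b=\sum_iv_ib_i,\qquad \|b\|_M^2=\sum_{i,j}M_{ij}\langle b_i,b_j\rangle,\qquad P=I-\tfrac1m\mathbf 1\mathbf 1^T,$$
and $M^+$ denotes the pseudoinverse. Indices of the coordinate vectors $e_i$ are taken modulo $m$.

Let $(Dv)_i=v_i-v_{i+1}$ be the cyclic difference. Define
$$\Delta=D^TD,\qquad H=\Delta^{1/2},\qquad \ell=\ell_m=\tfrac1m\operatorname{tr}H^+ .$$
The matrix $H$ is circulant with eigenvalues $2\sin(\pi j/m)$, $0\le j<m$. Hence $(H^+)_{ii}=\ell$, and $\ell$ is the cosecant sum in the abstract. Since $\csc z-1/z$ is bounded on $(0,\pi/2]$, we have $\ell=\pi^{-1}\log m+O(1)$. We will also use the classical identity $\operatorname{tr}\Delta^+=(m^2-1)/12$.

**Lemma 1.3.** *The following hold:*

*(i) The off-diagonal entries of $H$ are negative, so $\|v\|_H^2=\sum_{i<j}|H_{ij}|(v_i-v_j)^2$.*

*(ii) For any integer $t$, the vector $r_i=(t-i)\bmod m$ satisfies $\|r\|_H^2=m^2\ell$.*

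*(iii) The indicator vector $v$ of a cyclic interval satisfies $\|v\|_H^2\le4\ell$.*

*Proof.* For odd $q$ we have $\sum_{j=0}^{m-1}\sin(\pi jq/m)=\cot(\pi q/2m)$. Fourier inversion therefore gives, for $1\le k<m$,
$$H_{i,i+k}=\frac1m\Big(\cot\frac{(2k+1)\pi}{2m}-\cot\frac{(2k-1)\pi}{2m}\Big)<0 .$$
Together with $H\mathbf 1=0$, this proves (i).

Circulant matrices commute, so $\|v\|_H=\|Dv\|_{H^+}$. In case (ii), $Dr=\mathbf 1-me_t$. In case (iii), $Dv$ is a difference of two coordinate vectors. Both claims follow from $\|e_i\|_{H^+}^2=\ell$. ∎

### 1.3 Outline

In Section 2 we derive a general rebalancing step. In Section 3 we use it to construct Algorithm 1 and prove the upper bounds. The lower bounds are proved in Section 4. In Section 5 we turn to stationary schemes without regularization.

## 2 Splitting Methods for Many Terms

### 2.1 Balanced steps

The solution of (1.1) is determined by its multipliers:
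$$x^\star=p\cdot b^\star,\qquad p\equiv-\frac{\mathbf 1}{m\mu}.$$
We therefore keep only balance coefficients $c=(c_1,\dots,c_m)$, which estimate $b^\star$, and set $x=p\cdot c$. An implicit Euler step for the balanced equation $\dot x\in-A_ix+c_i$ gives
$$y=J_{\lambda A_i}(x+\lambda c_i),\qquad a=c_i+(x-y)/\lambda\in A_iy. \tag{2.1}$$
By monotonicity, this step reveals the inequality
$$\langle y-p\cdot b^\star,\ a-b_i^\star\rangle\ge0. \tag{2.2}$$

### 2.2 Rebalancing

As in dual averaging [19], we accumulate these inequalities in a quadratic function and take its minimizer as the next estimate. The step size is chosen so that this function stays nonnegative.

**Lemma 2.1.** *Let $\Psi\ge0$ be a quadratic function of $b$ with quadratic part $\|b\|_M^2$, where $M\succ0$, and with minimizer $c$. Let $\omega\ge0$, and suppose that $M'=M-\frac\omega2(pe_i^T+e_ip^T)\succ0$. Perform (2.1) with*
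$$\lambda=\Big(\frac{p^TM^{-1}p}{e_i^TM^{-1}e_i}\Big)^{1/2}. \tag{2.3}$$
*Then $\Psi'(b)=\Psi(b)-\omega\langle y-p\cdot b,\,a-b_i\rangle$ is nonnegative. Its quadratic part is $\|b\|_{M'}^2$, and its minimizer is*
$$c'=c+\tfrac\omega2\,M'^{-1}(e_i-p/\lambda)\,(x-y). \tag{2.4}$$

*Proof.* Put $v_\pm=p\pm\lambda e_i$. By (2.1), $y+\lambda a=v_+\cdot c$. The inequality $4\lambda\langle f,g\rangle\le\|f+\lambda g\|^2$ then gives
$$\langle y-p\cdot b,\,a-b_i\rangle\le\frac{\|v_+\cdot(b-c)\|^2}{4\lambda}\le\frac{q}{4\lambda}\|b-c\|_M^2,\qquad q\equiv v_+^TM^{-1}v_+ . \tag{2.5}$$
The choice (2.3) means that $v_-^TM^{-1}v_+=0$. Also,
$$M'=M-\frac{\omega}{4\lambda}\big(v_+v_+^T-v_-v_-^T\big).$$
Evaluating this form at $M^{-1}v_+\neq0$ yields $q-\omega q^2/(4\lambda)>0$, so $\omega q<4\lambda$. Since $\Psi(b)\ge\|b-c\|_M^2$, it follows from (2.5) that $\Psi'\ge0$.

Finally, $\nabla\Psi'(c)=\omega\big(p\,(a-c_i)+e_i\,(y-x)\big)=-\omega(e_i-p/\lambda)(x-y)$, which gives (2.4). ∎

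As in the rules of [1], the correction (2.4) is proportional to the displacement of the substep. It is now distributed over all the coefficients.

## 3 A Proximal Algorithm from the Cycle Laplacian

Fix $K\ge2$ and $T=mK$. Let $i_t\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$, so that sweep $k$ consists of the times $(k-1)m<t\le km$. It remains to choose the initial matrix and the weights. The weights will grow roughly linearly, as in [9, 10], and taper off during the last sweep.

Let $G_0=0$, $G_k=g_1+\dots+g_k$, and
$$g_1=\tfrac14,\qquad g_k=\sqrt{G_{k-2}+G_{k-1}}\quad(k\ge2),\qquad \varrho_K=\sqrt{2G_{K-1}}. \tag{3.1}$$
Set $\varphi(t)=0$ for $t\le0$. Let $\varphi(t)-\varphi(t-1)$ equal $g_k/m$ during sweep $k<K$, and zero during sweep $K$. Define
$$\omega_t=\varphi(t)-\varphi(t-m),\qquad N_t=\sum_{s\le t}\omega_se_{i_s},\qquad \Omega_t=\mathbf 1^TN_t,$$
$$M_t=\frac{\ell}{2m\mu}H^+-\frac12\big(pN_t^T+N_tp^T\big). \tag{3.2}$$
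Repeating the step of Lemma 2.1 results in the following method.

> **Algorithm 1** Rebalanced splitting for problem (1.1).
>
> Choose $K\ge2$, and initialize $c=0$.
>
> **for** $t=1,\dots,mK$ **do**
> 1. Set $i\leftarrow i_t$ and $x\leftarrow p\cdot c$.
> 2. Set $\lambda\leftarrow1/\mu$ if $t=1$. Otherwise compute $\lambda$ from (2.3) with $M=M_{t-1}$.
> 3. $y\leftarrow J_{\lambda A_i}(x+\lambda c_i)$
> 4. $c\leftarrow c+\frac{\omega_t}2M_t^{-1}(e_i-p/\lambda)(x-y)$
>
> **end for**
>
> Return $\hat x=p\cdot c$.

We make three comments on Algorithm 1.

- Each resolvent is evaluated once per sweep, always in the same order.
- All scalar coefficients depend only on $m$, $\mu$ and $K$. Neither $\sigma$ nor a bound on $\|x^\star\|$ is needed.
- The state consists of $m$ vectors. With precomputed coefficients, a step takes $O(m)$ vector operations. Our complexity statements count only resolvent calls.

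The next lemma shows that the algorithm is well defined.

**Lemma 3.1.** *We have $M_t\succ0$ for $1\le t\le T$, and $N_T=G_{K-1}\mathbf 1$. Moreover, $\varrho_K\ge K/3$ and $\varrho_K=K-O(\log K)$.*

*Proof.* We have $g_2=\frac12$, $g_3=1$, and $g_{k+1}^2-g_k^2=g_{k-1}+g_k$ for $k\ge2$. Hence $g_k$ is increasing, and the increments $\delta_k=g_{k+1}-g_k$ lie in $(0,1)$. For $k\ge2$ they satisfy
$$\delta_k=1-\frac{\delta_{k-1}+\delta_k}{g_k+g_{k+1}}\ge1-\frac2{g_k+g_{k+1}} .$$
Since $g_4=\sqrt{5/2}$, we get $\delta_k\ge\frac13$ for $k\ge3$. Thus $g_k\ge k/3$ and $\delta_k\ge1-3/k$ for $k\ge3$, so $g_k=k-O(\log k)$. The claims about $\varrho_K$ follow from $g_K\le\varrho_K\le g_{K+1}$ and $\varrho_2=1/\sqrt2$.

The weights telescope to $(N_t)_i=\varphi(t-r_i)$, where $r_i=(t-i)\bmod m$. In particular, $N_T=G_{K-1}\mathbf 1$. We next show that
$$\|N_t\|_H^2<\frac{2\ell}m\,\Omega_t\qquad(1\le t\le T). \tag{3.3}$$

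In the first sweep, $N_t$ is $1/(4m)$ times a sum of $t$ interval indicators, and $\Omega_t=t(t+1)/(8m)$. By Lemma 1.3(iii), $\|N_t\|_H^2\le\ell t^2/(4m^2)$, which gives (3.3).

In sweep $k\ge2$ we have $|(N_t)_i-(N_t)_j|\le(g_k/m)|r_i-r_j|$. Lemma 1.3(i) and (ii) then give $\|N_t\|_H^2\le g_k^2\ell$. On the other hand,
$$\Omega_t\ge\Omega_{(k-1)m}=mG_{k-2}+\tfrac{m+1}2g_{k-1}>\tfrac m2g_k^2 .$$
This proves (3.3).

Now write $b=Pb-\mu\mathbf 1x$ with $x=p\cdot b$. Then
$$\|b\|_{M_t}^2=\frac{\ell}{2m\mu}\|b\|_{H^+}^2-\langle x,\,N_t\cdot Pb\rangle+\mu\Omega_t\|x\|^2 . \tag{3.4}$$
Since $\|N_t\cdot Pb\|\le\|N_t\|_H\|b\|_{H^+}$, inequality (3.3) shows that this form is positive definite. ∎

**Theorem 3.2.** *Under Assumption 1.1, for $K\ge2$ and every choice of multipliers, Algorithm 1 satisfies*
$$\|\hat x-x^\star\|^2\le\frac{\ell_m\,\|b^\star\|_{H^+}^2}{m^2\mu^2\varrho_K^2}. \tag{3.5}$$
*Consequently:*

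*(i) If the problem is $\sigma$-uncorrelated, then*
$$\|\hat x-x^\star\|\le\frac{\ell_m\,\sigma}{\mu\sqrt m\,\varrho_K}.$$

*(ii) If the problem has variance at most $\sigma^2$, and the operators are relabeled once by a uniformly random permutation, then the same bound holds for $(\mathbb E\|\hat x-x^\star\|^2)^{1/2}$.*

*Proof.* Let $(y_t,a_t)$ be the pair (2.1) produced at step $t$, and define
$$\Psi_t(b)=\frac{\ell}{2m\mu}\|b\|_{H^+}^2-\sum_{s\le t}\omega_s\langle y_s-p\cdot b,\ a_s-b_{i_s}\rangle .$$
Its quadratic part is $\|b\|_{M_t}^2$. We claim that $\Psi_t\ge0$ and that $\Psi_t$ is minimized by the coefficients $c^{(t)}$ obtained after step $t$.

The first step needs a separate argument because $M_0$ is singular. Here $c=0$ and $p+\lambda e_1=Pe_1/\mu$. The first inequality in (2.5) and Lemma 1.3(iii) give
$$\omega_1\langle y_1-p\cdot b,\,a_1-b_1\rangle\le\frac{\|(Pb)_1\|^2}{16m\mu}\le\frac{H_{11}\|b\|^2_{H^+}}{16m\mu}\le\frac{\ell}{4m\mu}\|b\|^2_{H^+}.$$
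Thus $\Psi_1\ge0$. The gradient computation leading to (2.4) still applies, since $\nabla\Psi_0(0)=0$. For $t\ge2$, the claim follows by induction from Lemmas 2.1 and 3.1.

By (2.2), $\Psi_T(b^\star)\le\Psi_0(b^\star)$. Since $N_T$ is a multiple of $\mathbf 1$, the cross term in (3.4) vanishes at $t=T$. Therefore
$$\mu\,mG_{K-1}\|\hat x-x^\star\|^2\le\|b^\star-c^{(T)}\|_{M_T}^2\le\Psi_T(b^\star)\le\frac{\ell}{2m\mu}\|b^\star\|^2_{H^+},$$
which is (3.5).

Let $\Sigma$ be the Gram matrix of the centered multipliers, so that $\|b^\star\|_{H^+}^2=\operatorname{tr}(H^+\Sigma)$. In case (i), $\Sigma\preceq\sigma^2P$. In case (ii), $\mathbb E\Sigma$ is permutation invariant, annihilates $\mathbf 1$, and has trace at most $(m-1)\sigma^2$. Hence $\mathbb E\Sigma\preceq\sigma^2P$. Both claims now follow from $\operatorname{tr}H^+=m\ell$. ∎

**Remark 3.3.** Part (ii) uses only that each pair of positions receives a uniformly distributed pair of distinct labels. For prime $m$, random affine permutations have this property, and a cyclic shift does not change $\|b^\star\|_{H^+}$. It then suffices to visit the terms in the order $q,2q,3q,\dots$ modulo $m$, for one random stride $q\in\{1,\dots,m-1\}$.

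## 4 Lower Bounds

A *deterministic method* chooses an index $i_t$, a step size $\lambda_t>0$ and a point $\xi_t$ as arbitrary functions of the previous answers. It then receives $J_{\lambda_tA_{i_t}}(\xi_t)$. After $T=mK$ calls it outputs $\hat x$. It is *cyclic* if $i_t\equiv t\pmod m$. No linearity, span or memory restriction is imposed.

### 4.1 A chain of affine subspaces

We use a chain with a resisting oracle, following the idea in [11] of withholding the next link from the terms being queried. The force on each link can be shared among the other terms in many ways. The logarithm comes from choosing these shares so that the multipliers are uncorrelated.

**Lemma 4.1.** *Fix a deterministic method and $n\ge2T+2$. Suppose that, for every index sequence the method can generate, there are $\alpha_0,\dots,\alpha_T\in\mathbb R^m$ such that:*

- *$\mathbf 1^T\alpha_t=1$ for all $t$, and $(\alpha_t)_{i_t}=0$ for $t\ge1$;*
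- *the matrix with columns $P(\alpha_{t-1}-\alpha_t)$, $1\le t\le T$, has spectral norm at most $B_1$;*
- *$\|P\alpha_t\|\le B_2$ for all $t$.*

*Then there is a $\sigma$-uncorrelated problem, in which each $A_i$ is the normal cone of an affine subspace, such that*
$$\|\hat x-x^\star\|\ge\frac{\sigma}{m\mu\sqrt{m(K+1)}\,\big(B_1+B_2/\sqrt m\big)}. \tag{4.1}$$

*Proof.* Set $\Phi_r=1/(r+m-1)$ for $1\le r\le T+1$, and $\Phi_{T+2}=0$. Define
$$w_r=\sqrt{\Phi_r-\Phi_{r+1}},\qquad \delta=\frac{\sigma}{m\mu(B_1+B_2/\sqrt m)}.$$
For orthonormal vectors $u_1,\dots,u_{T+1}$ to be chosen, put
$$\nu_0=\frac{u_1}{w_1},\qquad \nu_t=\frac{u_{t+1}}{w_{t+1}}-\frac{u_t}{w_t}\quad(1\le t\le T).$$
Let $A_i$ be the normal cone of
$$C_i=\{x:\ \langle\nu_0,x\rangle=\delta,\ \ \langle\nu_t,x\rangle=0\text{ for all }1\le t\le T\text{ with }i_t\ne i\}.$$
Its resolvent is the projection onto $C_i$.

At step $t$, choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to $\xi_1,\dots,\xi_t$. Answer with the projection of $\xi_t$ onto the set defined by those constraints of $C_{i_t}$ with index less than $t$. These constraints are already known.

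The constraint with index $t$ does not belong to $C_{i_t}$. The later constraints are homogeneous and involve only $u_{t+1},\dots,u_{T+1}$. These vectors will be orthogonal to the answer, which lies in $\xi_t+\operatorname{span}(u_1,\dots,u_t)$. Thus the answer is the projection onto the final set $C_{i_t}$. At the end, choose $u_{T+1}$ orthogonal to all earlier $u_r$, all queries, and $\hat x$.

Now define
$$x^\star=\delta\sum_{r=1}^{T+1}w_ru_r,\qquad b_i^\star=-m\mu\delta\sum_{t=0}^T(\alpha_t)_i\,\Phi_{t+1}\nu_t .$$
The point $x^\star$ belongs to every $C_i$. The vector $b_i^\star$ is normal to $C_i$ because $(\alpha_t)_{i_t}=0$. Also, $\sum_t\Phi_{t+1}\nu_t=\sum_rw_ru_r$, so the multipliers have mean $-\mu x^\star$. Assumption 1.1 therefore holds, and
$$\|\hat x-x^\star\|\ge\delta w_{T+1}=\frac{\delta}{\sqrt{m(K+1)}}.$$

It remains to check (1.2). The coefficients of $u_r$ in $b^\star_1,\dots,b^\star_m$ form the vector
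$$-m\mu\delta\Big(\frac{\Phi_{r+1}}{w_r}(\alpha_{r-1}-\alpha_r)+w_r\alpha_{r-1}\Big),$$
where the first term is absent for $r=T+1$. For $r\le T$ we have $w_r^2=\Phi_r\Phi_{r+1}$, so $\Phi_{r+1}/w_r\le1$. Moreover, $\sum_rw_r^2=1/m$. After multiplication by $P$, the matrix with these columns has spectral norm at most $m\mu\delta(B_1+B_2/\sqrt m)=\sigma$. This is (1.2). ∎

### 4.2 Cyclic order

**Theorem 4.2.** *Let $m\ge2$, $K\ge1$ and $n\ge2mK+2$. For every deterministic cyclic method there is a $\sigma$-uncorrelated problem on which*
$$\|\hat x-x^\star\|\ge\frac{\ell_m\,\sigma}{\mu\sqrt m\,(\sqrt K+\frac12)^2}.$$

*Proof.* Take $\alpha_t=\frac1m(\mathbf 1-H^+e_t/\ell)$. Its entries sum to one, and its entry $i_t$ vanishes. Over one sweep, the outer products of the vectors $\alpha_{t-1}-\alpha_t$ add up to
$$\frac{H^+\Delta H^+}{(m\ell)^2}=\frac{P}{(m\ell)^2}.$$
We may therefore take $B_1=\sqrt K/(m\ell)$. Since $\|H^+e_t\|^2=(m^2-1)/(12m)\le m/4$, we may take $B_2=\sqrt m/(2m\ell)$. Now apply (4.1) and $\sqrt{K+1}\le\sqrt K+\frac12$. ∎

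Theorems 3.2(i) and 4.2 differ by a factor less than $6$ for all $m,K\ge2$. For each fixed $m$, their ratio tends to one as $K\to\infty$. Thus, with the dimension unrestricted, the minimax error of deterministic cyclic methods on $\sigma$-uncorrelated problems is
$$(1+o(1))\,\frac{\ell_m\,\sigma}{\mu\sqrt m\,K}.$$

### 4.3 Arbitrary orders

One might hope to remove the logarithm by changing the order adaptively. To rule this out, we build the shares from equilibrium potentials of the sets of visit times.

**Theorem 4.3.** *Let $m\ge70$, so that $\kappa\equiv\pi^{-1}\log(m/3)>1$. Let $K\ge1$ and $n\ge2mK+2$. For every deterministic method that calls each resolvent at most $K$ times, there is a $\sigma$-uncorrelated problem on which*
$$\|\hat x-x^\star\|\ge\frac{(\kappa-1)\,\sigma}{\mu\sqrt{mK(K+1)}}\Big(1+\frac{\sqrt\kappa}{\kappa-1}+\sqrt{\frac\kappa K}\Big)^{-1}.$$
*The right side is $(1-o(1))\,\ell_m\sigma/(\mu\sqrt mK)$ as $m\to\infty$ and $K/\log m\to\infty$.*

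*Proof.* By adding unused calls, we may assume that each set $V_i=\{t:i_t=i\}$ has exactly $K$ elements. Regard time as a cycle of length $T$, with $0$ identified with $T$. Let $D_T$ and $H_T$ be the matrices of Section 1.2 for this cycle, and put
$$R=H_T+I/m,\qquad\Gamma=R^{-1}.$$
By Lemma 1.3(i), $R$ is a strictly diagonally dominant M-matrix, so $\Gamma$ has nonnegative entries. We also have $\Gamma\mathbf 1=m\mathbf 1$ and $\|D_T\Gamma\|=\|H_T\Gamma\|\le1$. The diagonal entries satisfy
$$\Gamma_{tt}=\frac1T\sum_{j=0}^{T-1}\frac1{2\sin(\pi j/T)+1/m}\ge\frac1\pi\sum_{1\le j<T/2}\frac1{j+K/(2\pi)}\ge\frac1\pi\log\frac{m}{2/K+1/\pi}\ge\kappa .$$

Let $\psi^i\in\mathbb R^T$ be the unique vector that equals one on $V_i$ and satisfies $R\psi^i=0$ outside $V_i$. The formula
$$(R\psi)_t=\psi_t/m+\sum_{s\ne t}|(H_T)_{ts}|(\psi_t-\psi_s)$$
gives a maximum principle, and hence $0\le\psi^i\le1$. It also shows that $\varepsilon^i=R\psi^i$ is nonnegative. For $t\in V_i$ we have $1=(\Gamma\varepsilon^i)_t\ge\kappa\varepsilon_t^i$.

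The vectors $\varepsilon^i$ thus have disjoint supports of size at most $K$, and entries in $[0,1/\kappa]$. Consequently,
$$\sum_i\psi_t^i\le\frac m\kappa,\qquad \Big\|D_T\sum_iv_i\psi^i\Big\|\le\Big\|\sum_iv_i\varepsilon^i\Big\|\le\frac{\sqrt K}\kappa\|v\|. \tag{4.2}$$

Define
$$s_t=\sum_i(1-\psi^i_t)\ \ge\ \underline s\equiv m(1-1/\kappa),\qquad (\alpha_t)_i=\frac{1-\psi_t^i}{s_t}.$$
These vectors satisfy the first condition of Lemma 4.1. Since $(\psi_t^i)^2\le\psi_t^i$, we may take $B_2=\sqrt{m/\kappa}\,/\underline s$.

Let $Z$ be the matrix with columns $z_t=(\psi_t^i-\psi_{t-1}^i)_{i=1}^m$. By (4.2), $\|Z\|\le\sqrt K/\kappa$. A direct computation gives
$$P(\alpha_{t-1}-\alpha_t)=\frac{Pz_t-(\mathbf 1^Tz_t)\,P\alpha_{t-1}}{s_t}.$$
Bounding the contribution of the second term by its Frobenius norm, we may take
$$B_1=\frac{\sqrt K}{\kappa\,\underline s}\big(1+\sqrt m\,B_2\big)=\frac{\sqrt K}{m(\kappa-1)}\Big(1+\frac{\sqrt\kappa}{\kappa-1}\Big).$$
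Substituting into (4.1) proves the bound. The asymptotic statement follows from $\kappa=\ell_m+O(1)$. ∎

## 5 Stationary Schemes

The matrix $H$ also answers a design question without regularization. Suppose that the $A_i$ are maximal monotone, that $b_i^\star\in A_ix^\star$, and that $\sum_ib_i^\star=0$.

Let $\Lambda\succeq0$ be symmetric with kernel spanned by $\mathbf 1$. Let $L$ be the lower triangular matrix with $L+L^T=\Lambda$, and put $\eta=L\mathbf 1$. For $\theta\in(0,1]$, consider
$$Ly^k+a^k=z^k,\quad a_i^k\in A_iy_i^k,\qquad z^{k+1}=z^k-\theta\Lambda y^k,\qquad z^0=\eta\,x_0. \tag{5.1}$$
Forward substitution solves the first relation with one call to each resolvent. This is the graph Douglas-Rachford scheme of [5–7] in the case where its two defining matrices coincide. For $m=2$ and $\theta=\frac12$ it is the usual Douglas-Rachford method. Define
$$h=\frac{\theta}{\|\eta\|^2_{\Lambda^+}},\qquad X_k=\frac{(\Lambda^+\eta)\cdot z^k}{\|\eta\|^2_{\Lambda^+}},\qquad \chi(\Lambda)^2=\frac{\|\eta\|_{\Lambda^+}^2\operatorname{tr}\Lambda^+}m .$$
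Rescaling $\Lambda$ changes $h$ but not $\chi(\Lambda)$.

**Theorem 5.1.** *The following hold:*

*(i) $X_0=x_0$ and $X_{k+1}=X_k-h\sum_ia_i^k$. Thus $h$ is the time step with which a sweep discretizes $\dot x\in-\sum_iA_ix$.*

*(ii) If the multipliers have variance at most $\sigma^2$ and the operators are shuffled once, then*
$$\mathbb E\sum_{k\ge0}\sum_i\langle y_i^k-x^\star,\,a_i^k-b_i^\star\rangle\le\frac{\|x_0-x^\star\|^2}{2h}+\frac{h\,m\,\sigma^2}{2\theta^2}\,\chi(\Lambda)^2 .$$

*(iii) $\chi(\Lambda)\ge\ell_m$, with equality if and only if $\Lambda$ is a positive multiple of $H$.*

*Proof.* Since $\mathbf 1^T\eta=0$, the entries of $z^k$ sum to zero. Since $L^T\mathbf 1=-\eta$, it follows that $\eta\cdot y^k=\sum_ia_i^k$. This gives (i).

For (ii), put $z^\star=\eta x^\star+b^\star$. Expanding the square gives the standard identity
$$\|z^{k+1}-z^\star\|_{\Lambda^+}^2=\|z^k-z^\star\|^2_{\Lambda^+}-\theta(1-\theta)\|y^k\|_\Lambda^2-2\theta\sum_i\langle y_i^k-x^\star,\,a_i^k-b_i^\star\rangle .$$
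Sum over $k$ and take expectations. The cross term in $\|z^0-z^\star\|^2_{\Lambda^+}$ has mean zero, and $\mathbb E\|b^\star\|_{\Lambda^+}^2\le\sigma^2\operatorname{tr}\Lambda^+$.

For (iii), let $v_s$ be the indicator of $\{1,\dots,s\}$, and let $\bar v$ be the mean of $v_1,\dots,v_m$. Put $q=\Lambda^+\eta$. Triangularity gives $v_s^TLv_s=v_s^T\eta$, and hence
$$\|v_s-q\|_\Lambda^2=\|\eta\|_{\Lambda^+}^2\qquad(1\le s\le m). \tag{5.2}$$
Moreover, $D(v_s-\bar v)=Pe_s$, so $P(v_s-\bar v)=D^+e_s$. Averaging (5.2) and applying the Cauchy-Schwarz inequality for the trace, we obtain
$$\|\eta\|_{\Lambda^+}^2\ge\frac1m\sum_s\|v_s-\bar v\|^2_\Lambda=\frac{\operatorname{tr}(\Lambda\Delta^+)}m\ge\frac{(\operatorname{tr}H^+)^2}{m\operatorname{tr}\Lambda^+}. \tag{5.3}$$
Thus $\chi(\Lambda)\ge\ell_m$. The last inequality in (5.3) is an equality exactly when $\Lambda$ is a multiple of $H$.

If $\Lambda$ is circulant, then $\|v_s-\bar v\|_\Lambda$ does not depend on $s$. Comparing with (5.2) shows that $v_s^T\Lambda(q-\bar v)$ does not depend on $s$ either. It vanishes for $s=m$, so $\Lambda(q-\bar v)=0$. The first inequality in (5.3) is then an equality as well. ∎

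The last step also shows that the complete graph and the cycle both have
$$\chi^2=\frac{(m-1)(m^2-1)}{12m^2}\sim\frac m{12}.$$
Their geometric mean, which is a multiple of $H$, has $\chi^2\sim\pi^{-2}\log^2m$. Its edge weights decay like the inverse square of the cyclic distance.

## 6 Final Remarks

We determined how balance coefficients should be updated in a splitting with many terms. On regularized uncorrelated problems, the rule built from the square root of the cycle Laplacian attains the asymptotic minimax constant of deterministic cyclic methods. After one shuffle, its guarantee extends in mean square to every problem satisfying Assumption 1.1.

The bounds of Section 3 concern the distance to the solution. For nonsmooth objectives they do not by themselves give an optimal rate in function values. The hard instances of Section 4 depend on the order of the calls, so they do not show that the logarithm is necessary when the problem is fixed before a random shuffle. Whether it can be removed in that setting remains open.
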